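# Pathwise Tracking of the Oracle Chain in Brownian Bridge Diffusion Models with Mixture-of-Gaussians Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Mixture-of-Gaussians (MoG) prior, a Brownian Bridge Diffusion Model (BBDM) with the exact denoiser is a nonlinear chain. Levi and Elad design its schedule through a linear surrogate that freezes the mixture label. They prove that the frozen label stays dominant along the surrogate, assuming a shared covariance, separation linear in the dimension, and fixed numbers of components and steps. We remove these assumptions and bound the distance between the two chains along the entire path, a question they left open. With a shared covariance, the mean squared distance is at most a scale factor times the probability of selecting a wrong label, for every schedule and any number of steps. With unequal covariances, tracking holds when the label-error exponent exceeds an explicit divergence determined by the schedule, and this threshold is sharp. Their two design objectives then equal the losses of the exact-denoiser chain up to explicit errors. Finally, for a shared covariance we prove a dimension-free bound between the path laws that needs no separation.

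## 1 Introduction

A Brownian Bridge Diffusion Model (BBDM) restores a signal by running a reverse chain that starts at the degraded observation (Li et al., 2023). Its output depends strongly on the bridge schedule. Levi and Elad (2026) study this dependence for linear inverse problems with a Mixture-of-Gaussians (MoG) prior. The optimal denoiser is explicit in that model, but the *oracle chain* that uses it is nonlinear. They therefore draw one label from the measurement posterior and freeze it. The resulting *selected-label chain* is Gaussian given the label, and its output covariance yields an MSE objective and a Wasserstein objective for schedule design.

The theorem supporting this replacement is a self-consistency result: along the frozen chain, the exact responsibilities keep favoring the frozen label. It assumes a shared covariance, measurement separation linear in the dimension, and fixed numbers of components and steps. It does not control the oracle chain. Levi and Elad remark that pathwise tracking would need further stability assumptions, and they examine it numerically.

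In this work we prove pathwise tracking without a stability assumption. We describe both chains through the posterior mean of the frozen component. In this coordinate the frozen chain is a Gaussian random walk, and the oracle chain is the same walk with a drift. The weights multiplying the drift sum to at most one for every schedule. A supermartingale then controls the responsibilities at all steps at once.

Unequal covariances bring a new effect. The sampler has too little variance, so its states can resemble samples from a narrower component. We measure this effect by a Kullback–Leibler (KL) divergence and show that it is exactly the level that the label-error exponent must exceed in the worst case.

We also treat measurements that leave the label ambiguous. The two chains may then end in different components, so we compare their laws. For a shared covariance these laws are close, at a rate that involves neither the dimension nor any separation.

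Our contributions are as follows. (i) We prove self-consistency and pathwise tracking bounds for arbitrary covariances, weights, schedules and numbers of steps. (ii) We show that the rate for shared covariances and the threshold for unequal covariances are sharp. (iii) We transfer both schedule objectives to the oracle chain. (iv) We bound the KL divergence between the two path laws without separation.

Sections 2–5 present the results, Section 6 reviews related work, and all proofs are in the appendices.

## 2 Background and Problem Setup

This section recalls the sampler and the signal model, and then states the result that we strengthen. Norms are Euclidean for vectors and spectral for matrices unless indicated otherwise.

### 2.1 The sampler and its precision scale

The bridge marginals are $x_s\mid x_0,y\sim\mathcal N((1-m_s)x_0+m_sy,\delta_sI)$ for $s=0,\dots,S$, with $S\ge2$. Here $0=m_0<\dots<m_S=1$, $\delta_0=\delta_S=0$, and $\delta_s>0$ otherwise. Put $\rho_s=(1-m_s)^2/\delta_s$ for $1\le s<S$, and $\rho_S=0$. A schedule is valid when $\rho_s$ is nonincreasing in $s$.

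Starting from $x_S=y$, the sampler takes a denoiser output $\hat x$ and a fresh $z\sim\mathcal N(0,I)$, and sets

$$
\frac{x_{s-1}-m_{s-1}y}{1-m_{s-1}}
=\frac{\rho_s}{\rho_{s-1}}\,\frac{x_s-m_sy}{1-m_s}
+\frac{\rho_{s-1}-\rho_s}{\rho_{s-1}}\,\hat x
+\frac{\sqrt{\rho_{s-1}-\rho_s}}{\rho_{s-1}}\,z .
$$

This is the BBDM update with its coefficients written as in Levi and Elad (2026, Appendix F). The first term on the right is absent at $s=S$, and the last step $s=1$ returns $\hat x$.

We index the steps in the order of execution. Let $n=S-1$, $t_k=\rho_{S-k}$ and $h_k=t_{k+1}-t_k$. With $\theta_k=\rho_s(x_s-m_sy)/(1-m_s)$ for $s=S-k$, the sampler becomes

$$
\theta_0=0,\qquad \theta_{k+1}=\theta_k+h_k\hat x_k+\sqrt{h_k}\,z_k,\qquad \text{output }\hat x_n. \tag{1}
$$

This is the Euler scheme for stochastic localization (Montanari, 2023). Steps with $h_k=0$ have no effect, so we take $0=t_0<t_1<\dots<t_n$. Every such sequence comes from a valid schedule.

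### 2.2 Measurement model and MoG prior

The label $C\in\{1,\dots,R\}$, $R\ge2$, has probabilities $\pi_j>0$. Given $C=j$, the signal is $x_0\sim\mathcal N(\mu_j,\Sigma_j)$ in $\mathbb R^d$, and $y\mid x_0\sim\mathcal N(Hx_0,\sigma_y^2I)$. We choose units so that

$$0\prec\Sigma_j\preceq I\quad\text{for all }j.$$

This costs no generality, since $x_0$, $y$, $\sigma_y$ and $\sqrt{\delta_s}$ can be rescaled together.

The posterior is $p(x_0\mid y)=\sum_jw_j\,\mathcal N(\mu_{j|y},A_j^{-1})$, where

$$
w_j=\mathbb P(C=j\mid y),\qquad A_j=\Sigma_j^{-1}+\sigma_y^{-2}H^\top H,\qquad A_j\mu_{j|y}=\Sigma_j^{-1}\mu_j+\sigma_y^{-2}H^\top y .
$$

Let $\varphi_j$ be the density of $\mathcal N(\mu_{j|y},A_j^{-1})$. At step $k$, the posterior covariance, posterior mean and responsibility of component $j$ are

$$
P_{j,k}=(A_j+t_kI)^{-1},\qquad f_{j,k}(\theta)=P_{j,k}(A_j\mu_{j|y}+\theta),
$$

$$
\gamma_{j,k}(\theta)\propto w_j\int e^{\theta^\top x-t_k\|x\|^2/2}\varphi_j(x)\,dx. \tag{2}
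$$

### 2.3 The oracle and selected-label chains

The oracle chain is (1) with $\hat x_k=\sum_j\gamma_{j,k}(\theta_k)f_{j,k}(\theta_k)$. The chain frozen at label $r$ uses $\hat x_k=f_{r,k}(\theta_k)$. We mark them by the superscripts "or" and "sel". The selected-label surrogate freezes a random label $J$ with $\mathbb P(J=r\mid y)=w_r$. We write $p_{\rm Or}(\cdot\mid y)$ and $p_{\rm Sel}(\cdot\mid y)$ for the output laws of the oracle chain and the surrogate.

The theorem of Levi and Elad (2026, Appendix G) reads as follows. Suppose that $\Sigma_j=\Sigma$ for all $j$, that $R$ and $S$ are fixed, that the weights are bounded below, and that

$$
M_{rj}:=(\mu_r-\mu_j)^\top H^\top(H\Sigma H^\top+\sigma_y^2I)^{-1}H(\mu_r-\mu_j)\ge\alpha d\qquad(j\ne r). \tag{3}
$$

Then, for fixed $\varepsilon$ and given $C=r$, the responsibility of $r$ stays at least $1-\varepsilon$ along the frozen chain with probability $1-O(Se^{-cd})$. Their proof gives $c=\alpha/128$.

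## 3 The Oracle Chain as a Perturbed Gaussian Walk

We now introduce the coordinate in which the two chains are compared. The lemmas of this section are proved in Appendix A.

Fix a label $r$, write $P_k=P_{r,k}$, and replace $\theta$ at step $k$ by $\xi=f_{r,k}(\theta)$. Define

$$
D_k=P_k-P_{k+1}=h_kP_kP_{k+1},\qquad N_k=h_kP_{k+1}^2,
$$

$$
T_k=\sum_{i<k}D_i=t_kP_0P_k,\qquad V_k=\sum_{i<k}N_i .
$$

These matrices commute and do not depend on $y$. Since $A_r\succeq I$,

$$
0\prec N_k\preceq D_k\preceq\omega_kI,\qquad \omega_k:=\frac1{1+t_k}-\frac1{1+t_{k+1}},\qquad \sum_{i<k}\omega_i+\|P_k\|\le1. \tag{4}
$$

As functions of $\xi$, let

$$
\ell_{j,k}=\log\frac{\gamma_{j,k}}{\gamma_{r,k}},\qquad F_k=\log\sum_je^{\ell_{j,k}}=-\log\gamma_{r,k},\qquad u_k=1-\gamma_{r,k}.
$$

Finally, put $B_j=\Sigma_j^{-1}-\Sigma_r^{-1}$ and $g_j(\xi)=\Sigma_j^{-1}(\mu_j-\mu_r)-B_j(\xi-\mu_r)$.

**Lemma 3.1.** *Each $\ell_{j,k}$ is a polynomial of degree at most two. With $z\sim\mathcal N(0,I)$,*

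$$
e^{\ell_{j,k}(\xi)}=\mathbb E\,e^{\ell_{j,k+1}(\xi+D_k^{1/2}z)}, \tag{5}
$$

$$
\nabla\ell_{j,k}(\xi)=P_k^{-1}(f_{j,k}-\xi)=(I-B_jP_{j,k})\,g_j(\xi),\qquad \nabla^2\ell_{j,k}\succeq-B_j. \tag{6}
$$

**Lemma 3.2.** *Both chains start at $\xi_0=\mu_{r|y}$, and*

$$
\begin{aligned}
\xi^{\rm sel}_{k+1}&=\xi^{\rm sel}_k+N_k^{1/2}z_k, & \hat x^{\rm sel}_k&=\xi_k^{\rm sel},\\
\xi^{\rm or}_{k+1}&=\xi^{\rm or}_k+D_k\nabla F_k(\xi^{\rm or}_k)+N_k^{1/2}z_k,\quad & \hat x^{\rm or}_k&=\xi^{\rm or}_k+P_k\nabla F_k(\xi_k^{\rm or}).
\end{aligned} \tag{7}
$$

By (4), the drift in (7) has total weight at most one, however many steps are taken. By (5), the odds $e^{\ell_{j,k}}$ would be martingales if the increments had covariance $D_k$. The frozen chain has the smaller covariance $N_k$, and the next lemma bounds the effect of the missing noise. Let $(B_j)_+$ be the positive part of $B_j$, and set

$$\nu_r=\max_j\operatorname{tr}(B_j)_+ .$$

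**Lemma 3.3.** *Let $c_k=\frac{\nu_r}{2}\sum_{i<k}\omega_i$. Given $y$, the process $e^{-c_k}u_k(\xi_k^{\rm sel})$ is a nonnegative supermartingale.*

For a shared covariance $\nu_r=0$, so the total responsibility of the competing labels is itself a supermartingale.

## 4 Pathwise Tracking for Arbitrary Covariances

The previous section reduced the comparison to a bound on $\nabla F_k$. We now state the tracking theorem, show which of its features are necessary, and apply it to schedule design. The proofs are in Appendices B and C.

### 4.1 The tracking theorem

The measurement enters through the probability of selecting a wrong label,

$$q_r=\mathbb P(J\ne r\mid C=r)=\mathbb E[1-w_r\mid C=r].$$

The schedule enters only through

$$K_r=\max_{1\le k\le n}\mathrm{KL}\big(\mathcal N(0,V_k)\,\|\,\mathcal N(0,T_k)\big).$$

This is the largest divergence of a frozen state from the true bridge marginal $p(x_s\mid y,C=r)$. We combine the two into

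$$
Q_r=\min\Big\{e^{\nu_r/2}q_r,\;\; e\big(1+\tfrac{\nu_r}2\big)\exp\Big[-\big(\sqrt{\log(1/q_r)}-\sqrt{K_r}\big)_+^2\Big]\Big\}. \tag{8}
$$

Always $Q_r\ge q_r$, with equality for a shared covariance. To record the scale of the prior, let $\chi_r=\max_j\|B_j\|$ and

$$
\kappa_r=\chi_r(1+\chi_r),\qquad \beta_r=(1+\chi_r)\max_j\|\Sigma_j^{-1}(\mu_j-\mu_r)\|,
$$

$$
L_r=1+\beta_r+\kappa_r\big(1+\sqrt d+2\sqrt{\log(1/q_r)}\big).
$$

**Theorem 4.1.** *Consider any MoG prior, any $H$, any $S\ge2$ and any valid schedule. Draw $y$ given $C=r$. Run the oracle chain and the chain frozen at $r$ with the same innovations, and let $\mathcal D=\max_{0\le k\le n}\|\hat x_k^{\rm or}-\hat x_k^{\rm sel}\|$. Then $\max_{0\le s\le S}\|x_s^{\rm or}-x_s^{\rm sel}\|\le\mathcal D$, and the following hold.*

*(a) For every $\varepsilon>0$,*
$$\mathbb P\Big(\max_ku_k(\xi^{\rm sel}_k)>\varepsilon\Big)\le\frac{Q_r}{\varepsilon}.$$

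*(b) For $0<\varepsilon\le1/(eL_r^2)$, with probability at least $1-2Q_r/\varepsilon$,*
$$\max_ku_k(\xi^{\rm or}_k)\le e\varepsilon\qquad\text{and}\qquad\mathcal D\le eL_r\varepsilon .$$

*(c)* $\ \mathbb E\,\mathcal D^2\le10\,e^{2\kappa_r}L_r^4\,Q_r$.

Part (a) contains the theorem of Levi and Elad. Indeed, $w_j\le\frac12\sqrt{w_j/w_r}$ for $j\neq r$, which gives the Bhattacharyya bound

$$
q_r\le\frac12\sum_{j\ne r}\sqrt{\frac{\pi_j}{\pi_r}}\int\sqrt{p(y\mid C=j)\,p(y\mid C=r)}\,dy .
$$

For a shared covariance the integral is $e^{-M_{rj}/8}$. Under (3), the failure probability in (a) is therefore at most

$$\frac1{2\varepsilon}\sqrt{R/\pi_r}\;e^{-\alpha d/8}.$$

This holds for every $d$, has no factor $S$, and allows $R$ to grow exponentially with $d$.

Parts (b) and (c) control the oracle chain. For a shared covariance, (c) reads $\mathbb E\mathcal D^2\le10(1+\beta_r)^4q_r$. If $\beta_r$ and $R/\pi_r$ are polynomial in $d$, a separation of order $\log d$ already gives tracking, uniformly over all schedules.

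For unequal covariances the following estimate makes (8) explicit.

**Lemma 4.2.** *If $h_k\le\eta(1+t_k)$ for all $k$, then $K_r\le d\eta^2/4$.*

For example, suppose that $\chi_r$ is bounded, $\beta_r$ is polynomial in $d$, and $q_r=e^{-\alpha d}$. Any such schedule with $\eta<2\sqrt\alpha$ gives

$$\mathbb E\mathcal D^2\le\mathrm{poly}(d)\,e^{-(\sqrt\alpha-\eta/2)^2d}.$$

The components may even have equal means and be distinguished only by their covariances.

### 4.2 Sharpness

**Proposition 4.3.** *Fix any valid schedule and take $r=1$.*

*(i) For two equally weighted components with a shared covariance and $M_{12}>0$,*
$$
\mathbb P\Big(\max_ku_k(\xi_k^{\rm sel})>\tfrac12\Big)\ge\frac{q_1}2,\qquad \mathbb E\mathcal D^2\ge\frac{q_1}2\|\mu_{1|y}-\mu_{2|y}\|^2 .
$$

*(ii) Let $R=2$, $H=0$, $\mu_1=\mu_2=0$ and $\Sigma_1=I$. Then $K_1=\alpha_*d$, where $\alpha_*>0$ depends only on the schedule. For every $\alpha\in(0,\alpha_*)$ there are $v\in(0,1)$ and $c>0$ with the following property. If $\Sigma_2=vI$ and $\pi_2=q_1=e^{-\alpha d}$, then as $d\to\infty$,*
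$$
\max_ku_k(\xi_k^{\rm sel})\to1\ \text{ in probability},\qquad \mathbb P(\mathcal D\ge c\sqrt d)\to1 .
$$

*(iii) There is a sequence of three-component priors with a shared covariance such that $L_1\to\infty$, $q_1=O(\log L_1/L_1)$, and $u_1(\xi_1^{\rm or})\to1$ in probability.*

By (i), the linear dependence on $q_r$ is optimal. In that example the Bayes error is $e^{-(1+o(1))M_{12}/8}$, so the exponent $\alpha/8$ is optimal as well.

In the setting of (ii), Theorem 4.1 gives exponentially small errors for every $v$ whenever $\alpha>\alpha_*$. The threshold $\log(1/q_r)=K_r$ is thus exact in the worst case, including its constant.

In (iii) the frozen chain keeps its label, by Theorem 4.1(a), while the oracle chain abandons it. So self-consistency alone does not keep the oracle chain on the label, and a polynomial dependence on $L_r$ is needed in (b).

### 4.3 The schedule objectives are the oracle losses

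Writing $V_{r,n}$ for the matrix $V_n$ of label $r$, the objectives of Levi and Elad are

$$
J^{\rm MSE}=\sum_r\pi_r\operatorname{tr}(P_{r,0}+V_{r,n}),\qquad J^{W_2}=\sum_r\pi_r\big\|P_{r,0}^{1/2}-V_{r,n}^{1/2}\big\|_F^2 .
$$

Let $\bar q=\sum_r\pi_rq_r=\mathbb P(J\neq C)$ and $\mathcal T^2=10\sum_r\pi_re^{2\kappa_r}L_r^4Q_r$.

**Corollary 4.4.** *For every valid schedule, $\mathbb E_yW_2^2(p_{\rm Or},p_{\rm Sel})\le\mathcal T^2$, and*

$$
\Big|\big(\mathbb E\|\hat x_n^{\rm or}-x_0\|^2\big)^{1/2}-\sqrt{J^{\rm MSE}}\Big|\le\mathcal T,
$$

$$
\Big|\big(\mathbb E_yW_2^2(p_{\rm Or},p(x_0\mid y))\big)^{1/2}-\sqrt{J^{W_2}}\Big|\le\mathcal T+2\big(\bar q\;\mathbb E\|x_0-\mathbb Ex_0\|^4\big)^{1/4}.
$$

The objective $J^{W_2}$ was introduced as an upper bound for the surrogate. Corollary 4.4 makes it a two-sided estimate for the oracle chain. For a shared covariance the error terms do not depend on the schedule or on $S$. A minimizer of either objective, over any family of schedules, is then optimal for the corresponding root loss of the oracle chain up to twice the stated error.

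## 5 Tracking without Separation

Theorem 4.1 is informative when the measurement nearly determines the label. We now drop this requirement and compare the laws of the two paths. The proofs are in Appendix D.

Assume a shared covariance, with arbitrary spectrum, and means that are not all equal. Let $\lambda=\|A_1\|$ and $\Delta=\max_{j,r}\|\mu_{j|y}-\mu_{r|y}\|$. Neither depends on $y$. With $h_{-1}=0$, define

$$
G_k=(t_k+\Delta^{-2})\Big(1+\frac{t_k}\lambda\Big),\qquad
\Omega=\sum_{k=0}^{n-1}\frac{(h_k-h_{k-1})_+}{G_k}+\sum_{k=1}^n\frac{h_{k-1}^2}{t_kG_k}.
$$

The label uncertainty enters through $\mathcal H=\bar q\log(R/\bar q)$, which never exceeds $1+\log R$.

**Theorem 5.1.** *Let $\mathsf P_y$ and $\mathsf Q_y$ be the laws of $(x_{S-1},\dots,x_1)$ given $y$ under the oracle chain and the selected-label surrogate. For every shared-covariance prior and every valid schedule,*

$$\mathbb E_y\,\mathrm{KL}(\mathsf Q_y\,\|\,\mathsf P_y)\le7\,\Omega\,\mathcal H .$$

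*Moreover, the two samplers can be coupled, with the same $y$, so that for every $a>0$,*

$$
\mathbb P\big(\|\hat x_n^{\rm or}-\hat x_n^{\rm sel}\|>a\big)\le2\sqrt{\Omega\mathcal H}+\frac{13\,\mathcal H}{a^2G_n}.
$$

The KL bound is a product, so either a reliable measurement or a fine schedule makes it small. The next proposition evaluates the schedule factor.

**Proposition 5.2.** *(i) For the original BBDM schedule $m_s=s/S$, $\delta_s=2m_s(1-m_s)$,*
$$\Omega\le12\,\lambda(1+\Delta^2)\,\frac{1+\log S}S .$$

*(ii) For the geometric schedule $t_k=\Delta^{-2}(e^{k\Lambda/n}-1)$, where $\Lambda=\log(1+t_n\Delta^2)\le n$,*
$$\Omega\le\frac{8\Lambda^2+2\Lambda(2+\log n)}n .$$

If $R$, $\Delta$ and $t_n$ are polynomial in $d$, polylogarithmically many geometric steps make the two path laws close, even when $H=0$. This cannot be obtained by comparing each chain with the exact bridge. With so few steps, the variance deficit can keep both chains at total variation distance nearly one from it.

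## 6 Related work

Our results touch three lines of work: exact analyses of schedules, concentration of mixture labels, and dimension-free sampling bounds.

**Exact analyses of schedules.** Benita et al. (2025) and Hurault et al. (2026) study schedule design for Gaussian data. Fallah and Yang (2026) compute the finite-step variance deficit of Gaussian bridges and optimize it mode by mode. The closest work is Levi and Elad (2026). The surrogate, its mean exactness and covariance deficit, the precision scale, the formula for $V_n$ and both objectives are theirs. Our contribution is the comparison with the nonlinear chain.

**Concentration of mixture labels.** Biroli et al. (2024) and Li and Chen (2024) describe when a diffusion commits to a class. Iguchi and Fearnhead (2026) prove concentration of the responsibilities at each fixed time along the exact reverse process, allowing unequal covariances. Jia et al. (2026) prove that the measurement posterior collapses onto one component. We control the discretized chain at all steps simultaneously. The threshold $K_r$ is caused by discretization and is absent for the exact process.

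**Dimension-free sampling bounds.** Li, Cai and Wei (2025), Aghapour and Bayraktar (2026) and Wainwright (2026) give dimension-free bounds between a sampler and its target for isotropic Gaussian mixtures. Theorem 5.1 instead compares two discretized samplers, for any shared covariance. Its proof is in the spirit of the I-MMSE identity (Guo et al., 2005) and its mismatched version (Verdú, 2010). Estimate (13) and the geometric grid parallel the two-regime MMSE bound and the grid of Aghapour and Bayraktar. Because the frozen chain has the wrong noise level, we replace the I-MMSE identity by a convexity inequality. The Rényi change of measure in Appendix B is a standard device, used for example by Bun and Steinke (2016).

## 7 Conclusion

The selected-label surrogate tracks the oracle BBDM chain whenever the label-error probability is small relative to the scale of the prior and, for unequal covariances, to the sampler's variance deficit. For a shared covariance and a fine schedule it is also accurate in law when the label is ambiguous.

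All results concern the exact denoiser. We have not optimized the powers of $L_r$ or the factor $e^{2\kappa_r}$. A separation-free bound for unequal covariances remains open, and it would have to account for the effect in Proposition 4.3(ii).

## Appendix A. Derivation of the Gaussian-walk representation

**Proof of Lemma 3.1.** After normalization, the integrand in (2) is the density of $\mathcal N(f_{j,k}(\theta),P_{j,k})$. Applying this with $j=r$ gives

$$
e^{\ell_{j,k}(\xi)}=\frac{w_j}{w_r}\,\mathbb E\,\frac{\varphi_j}{\varphi_r}\big(\xi+P_k^{1/2}z\big).
$$

Since $P_k=D_k+P_{k+1}$, identity (5) follows from Tonelli's theorem.

The $\theta$-gradient of the logarithm of the integral in (2) is $f_{j,k}$, and $\theta=P_k^{-1}\xi-A_r\mu_{r|y}$. Hence $\nabla\ell_{j,k}=P_k^{-1}(f_{j,k}-\xi)$. Using $A_j-A_r=B_j$,

$$
f_{j,k}-\xi=P_{j,k}\big(A_j\mu_{j|y}-A_r\mu_{r|y}-B_j\xi\big)=P_{j,k}\,g_j(\xi).
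$$

Also $P_k^{-1}P_{j,k}=I-B_jP_{j,k}$. Differentiating once more gives the constant Hessian $-B_j+B_jP_{j,k}B_j\succeq-B_j$. ∎

**Proof of Lemma 3.2.** We have $P_k^{-1}\xi_k=A_r\mu_{r|y}+\theta_k$ and $P_{k+1}^{-1}=P_k^{-1}+h_kI$. So (1) becomes

$$\xi_{k+1}=\xi_k+h_kP_{k+1}(\hat x_k-\xi_k)+\sqrt{h_k}\,P_{k+1}z_k .$$

For the frozen chain $\hat x_k=\xi_k$. For the oracle chain, (6) gives $\hat x_k-\xi_k=P_k\sum_j\gamma_{j,k}\nabla\ell_{j,k}=P_k\nabla F_k$. ∎

**Proof of Lemma 3.3.** Split the noise in (5) into independent parts $\zeta\sim\mathcal N(0,N_k)$ and $\zeta'\sim\mathcal N(0,D_k-N_k)$. By (4) and (6), for every $x$,

$$
\mathbb E\,\ell_{j,k+1}(x+\zeta')=\ell_{j,k+1}(x)+\tfrac12\operatorname{tr}\big(\nabla^2\ell_{j,k+1}\,(D_k-N_k)\big)\ge\ell_{j,k+1}(x)-\tfrac12\nu_r\omega_k .
$$

Jensen's inequality in $\zeta'$ therefore gives

$$\mathbb E\,e^{\ell_{j,k+1}(\xi+\zeta)}\le e^{\nu_r\omega_k/2}\,e^{\ell_{j,k}(\xi)}.$$

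Now $u_k=\Phi\big(\sum_{j\ne r}e^{\ell_{j,k}}\big)$ with $\Phi(o)=o/(1+o)$. This function is increasing and concave, and $\Phi(co)\le c\,\Phi(o)$ for $c\ge1$. Summing over $j\neq r$ and applying Jensen's inequality again yields $\mathbb E\,u_{k+1}(\xi+\zeta)\le e^{\nu_r\omega_k/2}u_k(\xi)$. ∎

## Appendix B. Proof of the tracking theorem

### Proof outline

We first bound the competing responsibility along the frozen chain. We then transfer this bound to the oracle chain by a deterministic induction, and finally take expectations. Throughout, we condition on $C=r$, drop the subscript $r$ from the constants, and write $U=\max_ku_k(\xi_k^{\rm sel})$.

The claim about the states follows from (1). For $1\le s=S-k\le S-1$,

$$x_s^{\rm or}-x_s^{\rm sel}=(1-m_s)\sum_{i<k}\frac{h_i}{t_k}\big(\hat x_i^{\rm or}-\hat x_i^{\rm sel}\big),$$

which has norm at most $\mathcal D$. The cases $s=0$ and $s=S$ are immediate.

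### B.1 The frozen chain: part (a)

We use Ville's inequality: a nonnegative supermartingale with initial mean $m$ ever exceeds $a$ with probability at most $m/a$. Since $\mathbb Eu_0(\xi_0)=q$ and $c_k\le\nu/2$, Lemma 3.3 gives $\mathbb P(U>\varepsilon)\le e^{\nu/2}q/\varepsilon$. This is the first bound in (8).

For the second bound, we claim that for every $k$,

$$
\mathbb E\,u_k(\xi_k^{\rm sel})\le\hat q:=\exp\Big[-\big(\sqrt{\log(1/q)}-\sqrt K\big)_+^2\Big]. \tag{9}
$$

This is clear if $k=0$ or $\log(1/q)\le K$, so assume otherwise. The vector $\xi^{\rm sel}_k-\mu_{r|y}$ is $\mathcal N(0,V_k)$ and independent of $y$. Let $\mathbb E'$ denote expectation when its law is replaced by $\mathcal N(0,T_k)$. Iterating (5) gives $\mathbb E'[e^{\ell_{j,k}}\mid y]=w_j/w_r$. By concavity of $\Phi$, we get $\mathbb E'u_k\le q$.

Let $Z$ be the density of $\mathcal N(0,V_k)$ with respect to $\mathcal N(0,T_k)$. Let $1-\tau_i\in(0,1)$ be the eigenvalues of $V_kT_k^{-1}$. For $a>0$, a Gaussian integral gives

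$$
\begin{aligned}
\log\mathbb E'Z^{1+a}
&=\sum_i\Big[-\frac a2\log(1-\tau_i)-\frac12\log(1+a\tau_i)\Big]\\
&\le\sum_i\Big[\frac a2\big(-\log(1-\tau_i)-\tau_i\big)+\frac{a^2\tau_i^2}4\Big]\le a(1+a)K .
\end{aligned}
$$

Here we used $\log(1+x)\ge x-x^2/2$ for $x\geq 0$, and

$$\tfrac14\sum_i\tau_i^2\le\tfrac12\sum_i\big(-\log(1-\tau_i)-\tau_i\big)\le K .$$

Since $0\le u_k\le1$, Hölder's inequality yields $\mathbb E\,u_k=\mathbb E'[Zu_k]\le e^{aK}q^{a/(1+a)}$. The choice $1+a=\sqrt{\log(1/q)/K}$ proves (9).

Now group the indices $k$ by the value of $\lfloor c_k\rfloor$. This gives at most $1+\nu/2$ blocks of consecutive indices, and $c_k$ varies by less than one within a block. Apply Ville's inequality from the first index of a block, using (9). The probability that $u_k>\varepsilon$ somewhere in that block is at most $e\hat q/\varepsilon$. A union bound over the blocks proves (a).

### B.2 Transfer to the oracle chain: part (b)

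Since $\|P_{j,k}\|\le1$, equation (6) gives

$$\|\nabla\ell_{j,k}(\xi)\|\le\beta+\kappa\|\xi-\mu_r\|. \tag{10}$$

Let $\varrho=\max_k\|\xi_k^{\rm sel}-\mu_r\|$. The process $\xi_k^{\rm sel}-\mu_r$ is a martingale. Its last value is a centered Gaussian vector with covariance $\Sigma_r-P_0+V_n\preceq I$. Gaussian concentration gives $\mathbb Ee^{a\|\xi_n^{\rm sel}-\mu_r\|}\le e^{a\sqrt d+a^2/2}$ for $a>0$. Doob's maximal inequalities then give

$$
\mathbb P(\varrho>\sqrt d+a)\le e^{-a^2/2},\qquad(\mathbb E\varrho^4)^{1/4}\le\tfrac43(d^2+2d)^{1/4}\le2\sqrt d .
$$

Thus the event $\mathcal G=\{\varrho\le\sqrt d+2\sqrt{\log(1/q)}\}$ has probability at least $1-q^2$. On $\mathcal G$, by (10), each $\ell_{j,k}$ has gradient norm at most $L$ on the closed unit ball around $\xi_k^{\rm sel}$.

Write $b_k=\|\nabla F_k(\xi_k^{\rm or})\|$. By (4) and (7),

$$
\|\xi_k^{\rm or}-\xi_k^{\rm sel}\|\le\sum_{i<k}\omega_ib_i,\qquad\mathcal D\le\max_kb_k. \tag{11}
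$$

Suppose that $\mathcal G$ holds and $eL^2U\le1$. We show by induction on $k$ that $u_k(\xi_k^{\rm or})\le eU$ and $b_k\le eLU$.

If this holds for all $i<k$, then (11) gives $\|\xi_k^{\rm or}-\xi_k^{\rm sel}\|\le eLU\le1/L\le1$. Hence $\ell_{j,k}(\xi_k^{\rm or})\le\ell_{j,k}(\xi_k^{\rm sel})+1$ for every $j$, and so $u_k(\xi_k^{\rm or})\le eU$. Since $\nabla F_k=\sum_{j\ne r}\gamma_{j,k}\nabla\ell_{j,k}$, we obtain $b_k\le eLU$. This closes the induction, and (11) gives $\mathcal D\le eLU$.

By (a), the event $\mathcal G\cap\{U\le\varepsilon\}$ fails with probability at most $q^2+Q/\varepsilon\le2Q/\varepsilon$. This proves (b).

### B.3 The mean-square bound: part (c)

On every sample path, (10) and (11) give $b_k\le\beta+\kappa\varrho+\kappa\sum_{i<k}\omega_ib_i$. By induction, $b_k\le(\beta+\kappa\varrho)\prod_{i<k}(1+\kappa\omega_i)$. Hence

$$\mathcal D\le e^\kappa(\beta+\kappa\varrho).$$

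Together with B.2, this shows that $\mathcal D\le e^\kappa L\min\{1,eL^2U\}$ on $\mathcal G$. By (a),

$$\mathbb E\min\{1,eL^2U\}^2=\int_0^12x\,\mathbb P(eL^2U>x)\,dx\le2eL^2Q .$$

On the complement of $\mathcal G$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\mathcal D^2\mathbf 1_{\mathcal G^c}]\le e^{2\kappa}(\beta+2\kappa\sqrt d)^2\,q\le4e^{2\kappa}L^2Q .$$

Since $2e+4<10$ and $L\ge1$, part (c) follows. ∎

### B.4 Proof of Lemma 4.2

Each eigenvalue of $N_kD_k^{-1}$ has the form $(l+t_k)/(l+t_{k+1})$ with $l\ge1$, so it is at least $1/(1+\eta)$. Thus $T_k/(1+\eta)\preceq V_k\preceq T_k$, and

$$K_r\le\frac d2\Big(\log(1+\eta)-\frac\eta{1+\eta}\Big)\le\frac{d\eta^2}4. \qquad∎$$

## Appendix C. Sharpness and the schedule objectives

### C.1 Proof of Proposition 4.3

**(i)** Reflecting $y$ about $H(\mu_1+\mu_2)/2$ preserves its marginal law and exchanges $w_1$ and $w_2$. Conditioning on $C=1$ reweights this law by $2w_1$. Hence $q_1=2\,\mathbb E[w_1w_2]$, and

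$$
\mathbb P(w_2>\tfrac12\mid C=1)=\mathbb E\min\{w_1,w_2\}\ge\frac{q_1}2,
$$

$$
\mathbb E[w_2^2\mid C=1]=\mathbb E[w_1w_2(w_1+w_2)]=\frac{q_1}2 .
$$

At $k=0$ we have $u_0=w_2$ and $\hat x^{\rm or}_0-\hat x^{\rm sel}_0=w_2(\mu_{2|y}-\mu_{1|y})$. The difference of means does not depend on $y$, so both claims follow.

**(ii)** Here $V_k$ and $T_k$ are multiples of $I$, with $V_k\prec T_k$ for $k\ge1$. So $K_1=\alpha_*d$ with $\alpha_*>0$. Let $k$ attain the maximum and put $t=t_k$. Then $\theta_k^{\rm sel}\sim\mathcal N(0,\sigma^2I)$ with $t\le\sigma^2<t+t^2$, because $tP_k^2\preceq V_k\prec T_k$.

Under the true bridge, $\theta_k$ has variance $s_1=t+t^2$ per coordinate given $C=1$, and $s_2=t+t^2v$ given $C=2$. Therefore

$$
\frac{\ell_{2,k}}d=\frac1d\log\frac{\pi_2}{\pi_1}+\frac12\log\frac{s_1}{s_2}-\frac{\|\theta\|^2}{2d}\Big(\frac1{s_2}-\frac1{s_1}\Big).
$$

At $\theta=\theta_k^{\rm sel}$, this converges in probability to

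$$-\alpha+\alpha_*-\mathrm{KL}\big(\mathcal N(0,\sigma^2)\,\|\,\mathcal N(0,s_2)\big).$$

Choose $v\in(0,1)$ with $s_2$ so close to $\sigma^2$ that the limit is positive. This proves the first claim.

On the event $\mathcal D<c\sqrt d$, equation (1) gives $\|\theta_k^{\rm or}-\theta_k^{\rm sel}\|<tc\sqrt d$. Take $c$ small. Outside an event of vanishing probability, we then have $\gamma_{2,k}(\theta_k^{\rm or})\ge\frac12$ and $\|\theta_k^{\rm or}\|\ge\sigma\sqrt d/2$. Consequently

$$
\|\hat x_k^{\rm or}-\hat x_k^{\rm sel}\|\ge\frac12\Big(\frac1{1+t}-\frac v{1+tv}\Big)\frac{\sigma\sqrt d}2-c\sqrt d .
$$

For small $c$ the right side exceeds $c\sqrt d$, a contradiction. Hence $\mathbb P(\mathcal D<c\sqrt d)\to0$.

**(iii)** Take $d=1$, $H=0$ and unit variances. For $b\to\infty$ let $q=(\log b)/b$. Use the weights $(1-q,q/2,q/2)$ and the means $(0,\,b,\,qb/(2-q))$. Then $q_1=q$, $L_1=1+b$, and the prior mean equals $\mu_3$. So $\theta_1^{\rm or}=t_1\mu_3+\sqrt{t_1}z_0$, and at this state

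$$
\ell_{3,1}=\log\frac q{2(1-q)}+\frac{t_1\mu_3^2/2+\sqrt{t_1}\,\mu_3z_0}{1+t_1}.
$$

Since $\mu_3^2\sim\frac14\log^2b$ and $\log(1/q)\le\log b$, this tends to infinity in probability. ∎

### C.2 Proof of Corollary 4.4

Draw $(C,x_0,y)$ from the model. Run both chains with common, independent innovations, freezing the label $C$. Theorem 4.1(c) gives $\mathbb E\|\hat x_n^{\rm or}-\hat x_n^{\rm sel}\|^2\le\mathcal T^2$.

Given $y$, the label $C$ has the law of $J$, so the two outputs have laws $p_{\rm Or}$ and $p_{\rm Sel}$. This proves the first claim.

Given $(y,C)$, the vectors $x_0$ and $\hat x_n^{\rm sel}$ are independent, with laws $\mathcal A=\mathcal N(\mu_{C|y},P_{C,0})$ and $\mathcal B=\mathcal N(\mu_{C|y},V_{C,n})$. Thus $\mathbb E\|x_0-\hat x_n^{\rm sel}\|^2=J^{\rm MSE}$. The second claim follows from the triangle inequality in $L^2$.

The two covariances commute, so $\mathbb EW_2^2(\mathcal A,\mathcal B)=J^{W_2}$. The oracle output still has law $p_{\rm Or}(\cdot\mid y)$ given $(y,C)$, so $\mathbb EW_2^2(p_{\rm Or},\mathcal B)\le\mathcal T^2$.

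It remains to compare $\mathcal A$ with the posterior. Draw $J$ independently given $y$. Set $x'=x_0$ if $J=C$, and otherwise draw $x'$ from $\varphi_J$. Given $(y,C)$, the vector $x'$ has law $p(\cdot\mid y)$, so its marginal law is the prior. By the Cauchy–Schwarz inequality,

$$
\mathbb EW_2^2\big(\mathcal A,p(\cdot\mid y)\big)\le\mathbb E\big[\|x_0-x'\|^2\mathbf 1_{J\ne C}\big]\le4\big(\bar q\;\mathbb E\|x_0-\mathbb Ex_0\|^4\big)^{1/2}.
$$

The triangle inequality for $(\mathbb EW_2^2)^{1/2}$ proves the last claim. ∎

## Appendix D. Proof of the separation-free bound

### Proof outline

The divergence equals the squared denoiser gaps summed along the surrogate, minus the information that the path carries about the label. A convexity inequality shows that these two terms nearly cancel. We then bound what remains.

Expectations are under the surrogate and are taken over $y$, $J$ and the innovations. The notation of Section 3 refers to $r=J$. For a shared covariance, $P_k,D_k,N_k,T_k,V_k$ do not depend on the label, and $g_j=\Sigma^{-1}(\mu_j-\mu_r)$ is constant. By (5) and (6),

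$$
\ell_{j,k}(\xi)=\log\frac{w_j}{w_r}+g_j^\top(\xi-\mu_{r|y})-\tfrac12g_j^\top T_kg_j .
$$

Let $\bar g_k=\nabla F_k$ and $\Gamma_k$ be the mean and covariance of the vectors $g_j$ under the weights $\gamma_{j,k}(\theta^{\rm sel}_k)$. Define

$$
\phi_k=\mathbb E[-\log\gamma_{J,k}],\qquad E_k=\mathbb E\|P_k\bar g_k\|^2,
$$

$$
\psi_k=\mathbb E\sum_j\gamma_{j,k}\|P_kg_j\|^2=E_k+\mathbb E\operatorname{tr}(\Gamma_kP_k^2).
$$

### D.1 Decomposition of the divergence

Given $y$, the path is in bijection with $(\theta_1,\dots,\theta_n)$. Let $\mathsf Q_{y,r}$ be its law when the label is frozen at $r$. Since $\mathsf Q_y=\sum_rw_r\mathsf Q_{y,r}$,

$$
\mathbb E\,\mathrm{KL}(\mathsf Q_y\|\mathsf P_y)=\mathbb E\,\mathrm{KL}(\mathsf Q_{y,J}\|\mathsf P_y)-I(J;\theta_1,\dots,\theta_n\mid y).
$$

The transitions of both chains are Gaussian with covariance $h_kI$, and their means differ by $h_kP_k\bar g_k$. By the chain rule, the first term on the right equals $\frac12\sum_{k<n}h_kE_k$.

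The entropy of $J$ given $y$ is $\phi_0$. Its entropy given $y$ and the path is at most the cross-entropy $\phi_n$. Therefore

$$
2\,\mathbb E\,\mathrm{KL}(\mathsf Q_y\|\mathsf P_y)\le\sum_{k=0}^{n-1}h_kE_k-2(\phi_0-\phi_n).
$$

### D.2 Information gained in one step

Fix $y$, $J=r$ and $1\le k\le n$. For each $z$, the function

$$
\Psi(X,T)=\log\sum_j\frac{w_j}{w_r}\exp\big(g_j^\top Xz-\tfrac12g_j^\top Tg_j\big)
$$

is jointly convex in the matrices $(X,T)$. Put $X_k=V_k^{1/2}$ and $Y_k=X_k-X_{k-1}$. For $z\sim\mathcal N(0,I)$, the variable $\Psi(X_k,T_k)$ has the law of $F_k(\xi_k^{\rm sel})$. The tangent-plane inequality at $(X_k,T_k)$ gives

$$
\Psi(X_{k-1},T_{k-1})-\Psi(X_k,T_k)\ge-\bar g_k^\top Y_kz+\tfrac12\bar g_k^\top D_{k-1}\bar g_k+\tfrac12\operatorname{tr}(\Gamma_kD_{k-1}),
$$

where $\bar g_k$ and $\Gamma_k$ are evaluated at $\xi=\mu_{r|y}+X_kz$.

The Jacobian of $z\mapsto\bar g_k$ is $\Gamma_kX_k$, which is bounded. Gaussian integration by parts gives $\mathbb E[\bar g_k^\top Y_kz]=\mathbb E\operatorname{tr}(\Gamma_kX_kY_k)$. Since $X_k$ and $X_{k-1}$ commute, $2X_kY_k=N_{k-1}+Y_k^2$. We now average over $y$ and $J$, and use $D_{k-1}\succeq N_{k-1}=h_{k-1}P_k^2$. This gives

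$$
2(\phi_{k-1}-\phi_k)\ge h_{k-1}E_k-\mathbb E\operatorname{tr}(\Gamma_kY_k^2).
$$

Next, $Y_k=N_{k-1}(X_k+X_{k-1})^{-1}$ and $V_k\succeq t_kP_k^2$. Hence

$$Y_k^2\preceq N_{k-1}^2V_k^{-1}\preceq\frac{h_{k-1}^2}{t_k}P_k^2 .$$

Summing over $k$, substituting into D.1 and using $0\le E_k\le\psi_k$, we obtain

$$
2\,\mathbb E\,\mathrm{KL}(\mathsf Q_y\|\mathsf P_y)\le\sum_{k=0}^{n-1}(h_k-h_{k-1})_+\,\psi_k+\sum_{k=1}^n\frac{h_{k-1}^2}{t_k}\,\psi_k. \tag{12}
$$

### D.3 The spread of the competing labels

We claim that for $0\le k\le n$,

$$G_k\psi_k\le13\,\mathcal H. \tag{13}$$

Put $v_{rj}=g_j^\top T_kg_j$, which does not depend on $y$. We have $(1+t_k/\lambda)P_k\preceq P_0$, $T_k=t_kP_0P_k$ and $P_0g_j=\mu_{j|y}-\mu_{r|y}$. These give $G_k\|P_kg_j\|^2\le v_{rj}+1$, and so

$$G_k\psi_k\le\mathbb E\sum_{j\ne J}\gamma_{j,k}(1+v_{Jj}).$$

Let $v_*=8\log(R/\bar q)$. Since $\bar q=1-\mathbb E\sum_jw_j^2\le1-1/R$, we have $R/\bar q\ge4$ and $v_*\ge8$.

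By Lemma 3.3, $\mathbb E\sum_{j\ne J}\gamma_{j,k}\le\bar q$. The constant term and the pairs with $v_{rj}\le v_*$ therefore contribute at most $(1+v_*)\bar q$.

For the remaining pairs, use $\gamma_{j,k}\le\frac12e^{\ell_{j,k}/2}$ and $V_k\preceq T_k$ to get

$$
w_r\,\mathbb E[\gamma_{j,k}\mid y,J=r]\le\tfrac12\sqrt{w_rw_j}\,\exp\big(\tfrac18g_j^\top V_kg_j-\tfrac14v_{rj}\big)\le\tfrac12\sqrt{w_rw_j}\,e^{-v_{rj}/8}.
$$

The function $ve^{-v/8}$ decreases for $v\ge8$, and $\sum_{r,j}\sqrt{w_rw_j}\le R$. These pairs thus contribute at most $\frac R2v_*e^{-v_*/8}=\frac12v_*\bar q$. The total is at most $\bar q\,(1+12\log(R/\bar q))\le13\mathcal H$, which proves (13).

### D.4 Proof of Theorem 5.1

Equations (12) and (13) give $\mathbb E\,\mathrm{KL}(\mathsf Q_y\|\mathsf P_y)\le\frac{13}2\Omega\mathcal H$.

Couple the two paths maximally for each $y$, and draw $J$ from its conditional law given $y$ and the surrogate path. By Pinsker's and Jensen's inequalities, the paths differ with probability at most $2\sqrt{\Omega\mathcal H}$. When they agree, the outputs differ by $P_n\bar g_n$, whose second moment is $E_n\le13\mathcal H/G_n$. Markov's inequality completes the proof. ∎

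### D.5 Proof of Proposition 5.2

**(i)** With $s=S-k$ we have $t_k=k/(2s)$ and $t_k+\frac12=S/(2s)$. For $k\ge1$ we have $h_{k-1}=S/(2s(s+1))$. Put $c=\lambda(1+\Delta^2)$. Since $\lambda\ge1$, we have $G_k\ge(t_k+\frac12)^2/c$.

The term $k=0$ of $\Omega$ is at most $2c/(S-1)\le4c/S$. The other terms satisfy

$$
\frac{h_k-h_{k-1}}{G_k}\le\frac{4cs}{S(s^2-1)}\le\frac{4c}{S(s-1)},\qquad
\frac{h_{k-1}^2}{t_kG_k}\le\frac{2c}{ks}=\frac{2c}S\Big(\frac1k+\frac1s\Big).
$$

Each of the two families sums to at most $4c(1+\log S)/S$, which proves (i).

**(ii)** Put $\eta=e^{\Lambda/n}-1\le2\Lambda/n$. Then $h_k=\eta(t_k+\Delta^{-2})$, $t_k\ge k\eta\Delta^{-2}$ and $G_k\ge t_k+\Delta^{-2}$. The first sum in $\Omega$ is at most $\eta+(n-1)\eta^2$. The $k$-th term of the second sum is at most $\eta^2(1+\Delta^{-2}/t_k)\le\eta^2+\eta/k$. Hence $\Omega\le2n\eta^2+\eta(2+\log n)$, which proves (ii). ∎
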